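\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\htheta}{\hat\theta}
\newcommand{\WF}{\theta_{\mathrm{WF}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Hess}{Hess}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The efficiency of SMML estimators \\ in large samples and in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strict minimum message length (SMML) estimator gives the shortest two-part description of data on average. We show that its efficiency is one half in two regimes, with no assumption about the shape of its partition. First, take $N$ observations from an exponential family of any fixed dimension, whose sufficient statistic has a bounded density, and a prior with a positive $C^2$ density. The truncated mean squared error matrix of the SMML estimator, averaged over any cube of parameters much wider than $N^{-1/2}$ in a fixed compact set, is asymptotically twice the Cram\'er--Rao bound. In natural parameters, smooth local averages of the SMML and Wallace--Freeman estimators agree to within $O(N^{-5/4})$. Second, take a $d$-dimensional normal observation with identity covariance and an arbitrary prior on its mean. The quadratic risk of the SMML estimator is twice the Bayes risk to within $O(\sqrt d\log d)$, and this error is optimal up to the logarithm. In both regimes we prove a form of Wallace's claim that the SMML estimate imitates a draw from the posterior.
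\end{abstract}

\section{Introduction}

Minimum message length (MML) inference describes data by a message in two parts, of which the first names a distribution and the second uses it to encode the data \cite{wb,wallace}. The strict MML (SMML) estimator is the rule for choosing the first part which minimizes the expected length. It is NP-hard to compute in general \cite{farr}, and it is the ideal which practical methods, above all the Wallace--Freeman estimator \cite{wf}, are meant to approximate. For exponential families with continuous sufficient statistics, Dowty \cite{dowty} studied SMML estimators by deforming their partitions. These consist of convex polytopes, but the polytopes can usually only be found numerically.

Two basic questions have therefore lacked exact answers. How accurate is an SMML estimator? In what sense does the Wallace--Freeman estimator approximate it? The derivation in \cite{wf} supposes that the regions are locally the cells of a lattice. The rounding error then has the same variance as the sampling error, which suggests an efficiency of one half. Wallace \cite{oracle} argued more generally that an SMML estimator is nearly a `false oracle', meaning that it is as hard to tell from the true parameter as a draw from the posterior is. Makalic and Schmidt recently obtained the rate $N^{-1/2}$ under an assumption on the size of the regions \cite{ms1}, and derived the Wallace--Freeman criterion for codes which are assumed to be regular \cite{ms2}. For long stationary signals, estimators based on compression are known to behave like posterior draws under ergodicity and mixing hypotheses \cite{donoho,weissman,song}. The resulting factor of two in the risk was pointed out by Donoho \cite{donoho}.

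This paper answers both questions for exact SMML estimators. For large samples, with a bounded sampling density and a smooth prior, the locally averaged efficiency is one half in every dimension, and the Wallace--Freeman estimator is the local average of the SMML estimator to an error smaller than $1/N$. For a normal mean in high dimensions, the efficiency is one half for every prior whose Bayes risk is large compared with $\sqrt d\log d$. No independence, stationarity or smoothness of the prior is needed for this. Both regimes use the fact that the posterior mean minus the SMML estimate is a multiple of the gradient of the excess message length, a function which optimality forces to be small.

Section \ref{S:review} gives the definitions and a comparison inequality for SMML codes. Section \ref{S:deform} uses linear deformations to find the average shape of the regions. Section \ref{S:risk} deduces the large-sample risk and Section \ref{S:wf} treats the Wallace--Freeman estimator. Section \ref{S:normal}, which depends only on Section \ref{S:review}, deals with normal data and arbitrary priors. Section \ref{S:summary} is a summary, and Appendix \ref{S:proofs} proves the technical lemmas.

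\section{SMML estimators and their excess length}
\label{S:review}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm of a vector or the Hilbert--Schmidt norm of a matrix, $u^{\otimes2}=uu^T$, and $\gamma$ is the standard normal probability density function (PDF) on $\R^d$.

Let one observation have distribution $\exp(x\cdot\theta-\psi(\theta))\nu(dx)$ on $\R^d$, where the natural parameter space $\Theta=\{\psi<\infty\}$ is open. The mean $X$ of $N$ independent observations is sufficient. We only consider $N$ for which $X$ has a PDF, which then has the form
$$f_N(x|\theta)=\exp\big(N(x\cdot\theta-\psi(\theta))\big)h_N(x).$$
Put $\mu=\nabla\psi$ and let $Q=\Hess\psi$ be the Fisher information of one observation. The map $\mu$ is a diffeomorphism from $\Theta$ onto the interior $\cX$ of the convex hull of the support of $\nu$ \cite[Theorem 3.6]{brown}. Almost surely $X\in\cX$, and the maximum likelihood estimate is $\theta_x=\mu^{-1}(x)$. The function
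$$K(x,\theta)=x\cdot(\theta_x-\theta)-\psi(\theta_x)+\psi(\theta)$$
is convex and lower semicontinuous in $\theta\in\R^d$, with a non-degenerate minimum of $0$ at $\theta_x$. So its sublevel sets are compact subsets of $\Theta$ and, for $x$ in any compact subset of $\cX$, there is a $c>0$ with
\begin{equation}\label{E:K}
K(x,\theta)\ge c\min\big(\|\theta-\theta_x\|^2,\|\theta-\theta_x\|\big).
\end{equation}

The prior $\pi$ is a probability measure on $\Theta$. We write $\E$ for expectation when $\theta\sim\pi$ and $\E_\theta$ for expectation when $\theta$ is fixed. The marginal PDF of $X$ is $r=h_Ne^\phi$, where
$$\phi(x)=\log\int\exp\big(N(x\cdot\theta-\psi(\theta))\big)\,\pi(d\theta).$$
This function is finite, smooth and convex on $\cX$, and $\nabla\phi=Nm$, where $m(x)$ is the posterior mean of $\theta$.

A \emph{code} is a finite or countable list of assertions $\htheta_i\in\Theta$ and weights $q_i>0$ with $|q|=\sum q_i<\infty$. Put
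$$\lambda_i(x)=\log q_i+N(x\cdot\htheta_i-\psi(\htheta_i)),\qquad\lambda=\max_i\lambda_i,\qquad Z=\phi-\lambda.$$
Since $K\ge0$ and the weights are summable, only finitely many indices attain the maximum on a compact subset of $\cX$. The region $U_i$ is the convex set where $i$ is the first index to attain it (compare \cite[Theorem 4]{dowty}), and the estimator $\htheta(x)$ equals $\htheta_i$ on $U_i$. On this region $Z=\log\big(r/(q_if_N(\cdot|\htheta_i))\big)$. We call $Z$ the \emph{excess} of the code, because it is the length of the two-part message minus the length $-\log r$ of the best one-part message. It is locally Lipschitz, and
\begin{equation}\label{E:grad}
\nabla Z=N(m-\htheta)\quad\mbox{almost everywhere.}
\end{equation}

An \emph{SMML code} is a code with $|q|=1$ for which $\E Z=\E Z(X)$ is finite and minimal, and its estimator is an \emph{SMML estimator}. As in \cite{wallace}, the number of regions is not fixed in advance. The next lemma collects what we need about optimality. Similar arguments are used for entropy-constrained quantizers in \cite{glcb}.

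\begin{lemma}\label{L:basic}
Every code satisfies $\E e^{-Z}\le|q|$. If some code has $\E Z<\infty$ then an SMML code exists. An SMML code minimizes $\E Z+|q|$ among all codes, and it has $q_i=\Prob(X\in U_i)$. If $Z$ is its excess, and any other code has weights $q'$ and excess $Z'$, then
\begin{equation}\label{E:compete}
\E(Z-Z'-t)_+\le|q'|\,e^{-t}\qquad\mbox{for all }t\in\R.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows by integrating $re^{-Z}\le\sum_iq_if_N(\cdot|\htheta_i)$. Multiplying all weights by $s$ turns $\E Z+|q|$ into $\E Z-\log s+s|q|$, which is least when $s|q|=1$. So the SMML codes are exactly the minimizers of $\E Z+|q|$.

For existence, take a minimizing sequence with $|q|=1$, and order each code so that $q_i\le1/i$, padding with zero weights if necessary. Along a subsequence, every $q_i$ converges and every $\htheta_i$ converges in the one-point compactification of $\Theta$. Discard the indices whose limiting weight is $0$ or whose limiting assertion is at infinity. Since $q_i\le1/i$ and $K(x,\cdot)$ has compact sublevel sets, the excesses converge pointwise to the excess of the limit, read as $+\infty$ if no index remains. Their negative parts are uniformly integrable by the first claim. Fatou's lemma now shows that the limit is a code and a minimizer.

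Multiplying a single weight $q_i$ by $s$ and keeping the regions fixed shows that $(s-1)q_i\ge\Prob(X\in U_i)\log s$ for all $s>0$, so $q_i=\Prob(X\in U_i)$. Finally, adjoining the other code with weights $e^{-t}q'$ changes the excess to $\min(Z,Z'+t)$ and increases the total weight by $|q'|e^{-t}$. This gives (\ref{E:compete}).
\end{proof}

For example, if $\int K(\mu(\theta),\theta_0)\,\pi(d\theta)<\infty$ for some $\theta_0$, then the code with the single assertion $\theta_0$ has $\E Z<\infty$ by convexity of relative entropy, so SMML estimators exist.

\section{Linear deformations of the partition}
\label{S:deform}

In Sections \ref{S:deform}--\ref{S:wf} the family and the prior are fixed and $N\to\infty$. We make two assumptions on an open set $\Omega\subseteq\Theta$.
\begin{itemize}
\item[(A1)] For some $k$, the PDF $f_k(x|\theta)$ is bounded as $x$ ranges over $\R^d$ and $\theta$ ranges over any compact subset of $\Omega$.
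\item[(A2)] On $\Omega$, the prior has a positive $C^2$ density, also written $\pi$.
\end{itemize}
We let $\cK$ be a compact subset of $\mu(\Omega)$. Estimates hold for all large $N$, with constants which depend on the family, the prior and $\cK$, but not on the choice of SMML estimator. Cubes are parallel to the axes, $|V|$ is the volume of $V$, and $\avg_V$ is the average over $V$ with respect to Lebesgue measure.

The following two lemmas are proved in Appendix \ref{S:proofs}. The first records the standard saddlepoint and Laplace approximations.

\begin{lemma}\label{L:laplace}
Assume (A1) and (A2). Write $Q=Q(\theta_x)$, $\rho(x)=\pi(\theta_x)/\det Q$ and $v(x)=\pi(\theta_x)/\sqrt{\det(NQ)}$. Uniformly for $x\in\cK$, $\theta\in\Theta$ and $q>0$,
\begin{align}
f_N(x|\theta)&=\gamma(0)N^{d/2}(\det Q)^{-1/2}e^{-NK(x,\theta)}\,(1+O(N^{-1})),\label{E:saddle}\\
r(x)&=\rho(x)\,(1+O(N^{-1})),\label{E:r}\\
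\log\frac{r(x)}{qf_N(x|\theta)}&=NK(x,\theta)-\log\frac{\gamma(0)q}{v(x)}+O(N^{-1}),\label{E:excess}\\
m(x)&=\theta_x+N^{-1}Q^{-1}\,\nabla\log\frac{\pi}{\sqrt{\det Q}}\Big|_{\theta_x}+O(N^{-3/2}).\label{E:mean}
\end{align}
The posterior means of $(\theta-\theta_x)^{\otimes2}-Q^{-1}/N$ and of $\|\theta-\theta_x\|^3$ are both $O(N^{-3/2})$.
\end{lemma}

\begin{lemma}\label{L:size}
Assume (A1) and (A2). For an SMML estimator, the excess $Z$ and the rounding error
$$D(x)=\sqrt N\,(\htheta(x)-\theta_x)$$
are $O(1)$ on $\cK$, and every region which meets $\cK$ has diameter $O(N^{-1/2})$.
\end{lemma}

We will compare the SMML partition with partitions for normal data and a flat prior. A \emph{marked partition} $\cP$ of a parallelepiped $P\subset\R^d$ is a finite partition of $P$ into measurable sets $V_j$, together with points $z_j\in\R^d$. Null sets are ignored. Define
$$J(\cP)=-\frac1{|P|}\sum_j\int_{V_j}\log\big(|V_j|\gamma(z-z_j)\big)\,dz,\qquad
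S(\cP)=\frac1{|P|}\sum_j\int_{V_j}(z-z_j)^{\otimes2}\,dz.$$
Then $J(\cP)\ge0$, since it is an average of relative entropies. Let $\Delta_d$ be the infimum of $J$ over all marked partitions of all parallelepipeds. This is a form of Zador's entropy-constrained quantization constant \cite{gll}. We will need neither its value nor any partition which attains it. Part (a) of the next lemma adapts the argument by which Zamir and Feder \cite{zf} showed that optimal lattice quantizers have white errors.

\begin{lemma}\label{L:flat}
(a) Every marked partition satisfies $J-\Delta_d\ge\frac12(\tr S-d-\log\det S)$.

(b) For every invertible matrix $T$ and every $R>0$, the parallelepiped $B=T[0,R]^d$ has a marked partition, with marks in $B$, for which $J\le\Delta_d+(3d+\|T^{-1}\|^2)/R$.
\end{lemma}

\begin{proof}
Apply the linear map $S^{-1/2}$ to the parallelepiped, the sets and the marks. This replaces $S$ by the identity $I$ and decreases $J$ by $\frac12(\tr S-d-\log\det S)$, which proves (a).

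For (b), the same map provides a marked partition $\cP$ of some $P$ with $S(\cP)=I$ and $J(\cP)\le\Delta_d+d/R$. Extend it periodically to $\R^d$ and let $\cP_y$ be its restriction to $y+B$. The function $y\mapsto|V_j\cap(y+B)|/(|V_j||B|)$ is the PDF of $Y_j-W$, where $Y_j$ and $W$ are independent and uniform on $V_j$ and $B$. Writing $H$ for differential entropy and summing over the periodic copies of each $V_j$, we get
$$\avg_{y\in P}J(\cP_y)=J(\cP)+\sum_j\frac{|V_j|}{|P|}\big(H(Y_j-W)-\log|B|\big).$$
Each coordinate of $T^{-1}(W-Y_j+z_j)$ has the form $w+\xi$, with $w$ uniform on $[0,R]$ and independent of $\xi$. Its expected distance from $[0,R]$ is at most $\E\xi^2/(2R)$. Comparison with the PDF $\exp(-\mathrm{dist}(\cdot,[0,R]))/(R+2)$ bounds its entropy by $\log R+2/R+\E\xi^2/(2R)$. Hence
$$H(Y_j-W)-\log|B|\le\frac{2d}R+\frac{\E\|T^{-1}(Y_j-z_j)\|^2}{2R}.$$
Since $S(\cP)=I$, the weighted sum of the last numerators is $\|T^{-1}\|^2$. So some $\cP_y$ satisfies the required bound. Translate it to $B$ and move each mark to the centroid of its set, which does not increase $J$.
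\end{proof}

We now show that the SMML partition is nearly optimal for the flat problem inside every large cube. The method of replacing a minimizer inside a cube is familiar from the study of pattern formation \cite{aco}.

\begin{theorem}\label{T:local}
Assume (A1) and (A2). Let $B\subseteq\cK$ be a cube of side $RN^{-1/2}$ with $R\ge1$, and put $\varepsilon=R^{-1}+N^{-1/4}$. Then every SMML estimator satisfies
$$\avg_BZ=\Delta_d+O(\varepsilon)\qquad\mbox{and}\qquad\avg_{x\in B}\big(D(x)^{\otimes2}-Q(\theta_x)^{-1}\big)=O(\sqrt\varepsilon).$$
\end{theorem}

\begin{proof}
By subdividing $B$ we may assume $R\le N^{1/4}$. Let $x_0$ be the lowest corner of $B$, put $Q_0=Q(\theta_{x_0})$ and $v_0=v(x_0)$, and use the coordinates $z=\sqrt N\,Q_0^{-1/2}(x-x_0)$ for all volumes and distances. Then $B$ becomes $Q_0^{-1/2}[0,R]^d$. Since $RN^{-1/2}\le1/R$, within any bounded distance of $B$ both $v$ and the PDF of $z$ equal $v_0(1+O(1/R))$. Also, if $x$ and $\mu(\theta)$ lie there and have coordinates $z$ and $z'$, then Taylor's theorem gives $NK(x,\theta)=\frac12\|z-z'\|^2(1+O(1/R))$.

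Let $z_i$ be the coordinates of $\mu(\htheta_i)$ and let $\cP$ consist of the sets $U_i\cap B$, marked by the $z_i$. By Lemmas \ref{L:basic} and \ref{L:size}, a region meeting $B$ has $q_i=v_0|U_i|(1+O(1/R))$. So (\ref{E:excess}) gives
$$Z=-\log\big(|U_i|\gamma(z-z_i)\big)+O(1/R)\qquad\mbox{on }U_i\cap B.$$
The regions which meet both $B$ and its complement have total volume $O(|B|/R)$, again by Lemma \ref{L:size}. Since $0\le|U_i\cap B|\log(|U_i|/|U_i\cap B|)\le|U_i\setminus B|$, it follows that
\begin{equation}\label{E:ZJ}
\avg_BZ=J(\cP)+O(1/R).
\end{equation}

Next let $\cP^*$, with sets $V_j$ and marks $z_j^*$, be given by Lemma \ref{L:flat}(b). Form a new code by deleting the assertions whose regions lie in $B$ and adding, for each $j$, the assertion with mean at $z_j^*$ and weight $v_0|V_j|$. The total weight changes by $O(v_0|B|/R)$. The excess does not increase outside $B$, and on $V_j$ the new excess is at most
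$$Z^*+O(1/R)\,(1+\|z-z_j^*\|^2),\qquad\mbox{where }Z^*=-\log\big(|V_j|\gamma(z-z_j^*)\big).$$
Here $\avg_Be^{-Z^*}\le1$, so $\avg_B|Z^*|\le J(\cP^*)+2=O(1)$, and $\tr S(\cP^*)=O(1)$ by Lemma \ref{L:flat}(a). The SMML code minimizes $\E Z+|q|$, so comparing the two codes and dividing by $v_0|B|$ gives
$$\avg_BZ\le J(\cP^*)+O(1/R)\le\Delta_d+O(1/R).$$
With (\ref{E:ZJ}) and $J(\cP)\ge\Delta_d$, this proves the first claim and shows that $J(\cP)-\Delta_d=O(1/R)$.

By Lemma \ref{L:flat}(a), every eigenvalue $s$ of $S(\cP)$ now satisfies $s-1-\log s=O(1/R)$. Therefore $S(\cP)=I+O(R^{-1/2})$. The second claim follows because $D=Q_0^{-1/2}(z_i-z)+O(1/R)$ on $U_i\cap B$.
\end{proof}

\section{The risk of an SMML estimator in large samples}
\label{S:risk}

Define the scaled and truncated mean squared error matrix
$$\Sigma_N(\theta)=N\,\E_\theta\big[(\htheta(X)-\theta)^{\otimes2}\,\mathbf 1\{\|\htheta(X)-\theta\|\le1\}\big].$$
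For $\theta\in\Omega$ the truncation only affects an event of exponentially small probability, and it lets us avoid conditions on the prior outside $\Omega$. The same quantity for the maximum likelihood estimator or the posterior mean tends to the Cram\'er--Rao bound $Q(\theta)^{-1}$. Our first main theorem says that SMML estimators have twice this risk.

\begin{theorem}\label{T:risk}
Assume (A1) and (A2). For every SMML estimator and every cube $B\subseteq\cK$ of side $RN^{-1/2}$ with $R\ge1$,
$$\avg_{y\in B}\big(\Sigma_N(\theta_y)-2Q(\theta_y)^{-1}\big)=O\big(R^{-1/2}+N^{-1/8}\big).$$
\end{theorem}

\begin{proof}
Set $D$ equal to $0$ outside a compact neighbourhood of $\cK$ in $\mu(\Omega)$, so that $D$ is bounded. Let $x_0,y\in\cK$ with $\eta=\|y-x_0\|+N^{-1/2}=O(N^{-1/4})$, and put $Q_0=Q(\theta_{x_0})$. Suppose the true parameter is $\theta_y$ and write $\xi=\sqrt N(X-y)$. For a small fixed $\delta>0$, the event $\|X-y\|>\delta$ has probability $O(e^{-cN})$ by Chernoff's bound. Off this event the truncation is inactive and
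$$\sqrt N(\htheta(X)-\theta_y)=D(X)+Q_0^{-1}\xi+O(\eta)(1+\|\xi\|^2).$$
By (\ref{E:saddle}), the PDF of $\xi$ there differs from the $N_d(0,Q_0)$ density by $O(\eta)e^{-c\|\xi\|^2}$. Hence
\begin{equation}\label{E:gauss}
\Sigma_N(\theta_y)=\E\big(D(y+N^{-1/2}\xi)+Q_0^{-1}\xi\big)^{\otimes2}+O(\eta),\qquad\xi\sim N_d(0,Q_0).
\end{equation}

We may again assume $R\le N^{1/4}$. Take $x_0\in B$ and average (\ref{E:gauss}) over $y\in B$. Translating $B$ by $N^{-1/2}\xi$ changes the average of a bounded function by $O(\|\xi\|/R)$. Since $\E\xi=0$, the cross terms contribute $O(1/R)$, and the average equals $\avg_BD^{\otimes2}+Q_0^{-1}+O(1/R)$. Theorem \ref{T:local} completes the proof.
\end{proof}

\begin{remark}
Some averaging is natural, because the regions are of the same size as the sampling error. For instance, rounding a $N(\theta,1)$ variable to the nearest multiple of $\sqrt{12}$, which is the spacing used in \cite{wf}, gives a risk which oscillates between about $1$ and about $3$.
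\end{remark}

Because Theorem \ref{T:risk} holds at all scales above $N^{-1/2}$, we can also fix the true parameter and average over the sample size.

\begin{corol}
Assume (A1) and (A2), and suppose an SMML estimator is given for each $N\ge k$. Then for almost every $\theta\in\Omega$,
$$\lim_{n\to\infty}\frac1{\log n}\sum_{N=k}^n\frac{\Sigma_N(\theta)}N=2Q(\theta)^{-1}.$$
\end{corol}

\begin{proof}
Let $\cK$ be a cube and let $g_N(y)$ be an entry of $\Sigma_N(\theta_y)-2Q(\theta_y)^{-1}$. The main term of (\ref{E:gauss}) is a sum of convolutions of bounded functions with smooth kernels of width $N^{-1/2}$. So the $g_N$ are uniformly bounded on $\cK$, and
$$g_N(y)-g_N(y')=O\big(\sqrt N\|y-y'\|+N^{-1/2}\big).$$
For large $M\le N$, divide $\cK$ into equal cubes of side between $(MN)^{-1/4}$ and $2(MN)^{-1/4}$. On each of them, $g_M$ oscillates by $O((M/N)^{1/4}+M^{-1/2})$, and $g_N$ has average $O((M/N)^{1/8})$ by Theorem \ref{T:risk}. Thus $\int_\cK g_Mg_N=O((M/N)^{1/8}+M^{-1/2})$, and summing gives
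$$\int_\cK\Big(\frac1{\log n}\sum_{N=k}^n\frac{g_N}N\Big)^2=O\Big(\frac1{\log n}\Big).$$
This is summable along $n_j=\lceil e^{j^2}\rceil$, so the averages tend to $0$ almost everywhere along that sequence. They do so for all $n$ because the $g_N$ are bounded and $\log n_{j+1}/\log n_j\to1$. Countably many cubes cover $\mu(\Omega)$.
\end{proof}

\section{The Wallace--Freeman estimator as a local average}
\label{S:wf}

The Wallace--Freeman estimate $\WF(x)$ maximizes $\pi(\theta)f_N(x|\theta)/\sqrt{\det Q(\theta)}$. Since our assumptions are local, we take the maximum over a ball of small fixed radius about $\theta_x$. For $x\in\cK$ and large $N$, the maximizer is unique and solves $N(\mu(\theta)-x)=\nabla\log(\pi/\sqrt{\det Q})$. Expanding this equation about $\theta_x$ and comparing with (\ref{E:mean}) gives
\begin{equation}\label{E:wfm}
\WF(x)=m(x)+O(N^{-3/2}).
\end{equation}

The maximum likelihood, maximum a posteriori and Wallace--Freeman estimates typically differ from one another by order $1/N$. By Theorem \ref{T:local}, the SMML estimate differs from all three by order $N^{-1/2}$ in mean square. Nevertheless, it singles out the last of them.

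\begin{theorem}\label{T:wf}
Assume (A1) and (A2), and fix a $C^2$ function $w$ with compact support in $\mu(\Omega)$. Then every SMML estimator satisfies
$$\int\htheta(x)\,w(x)\,dx=\int\WF(x)\,w(x)\,dx+O(N^{-5/4}).$$
\end{theorem}

\begin{proof}
Let $u$ be a fixed Lipschitz function with compact support in $\mu(\Omega)$. Tile a neighbourhood of its support by cubes of side $N^{-1/4}$, on each of which $u$ is constant to within $O(N^{-1/4})$. Lemma \ref{L:size} and Theorem \ref{T:local} give
\begin{equation}\label{E:weak}
\int(Z-\Delta_d)\,u\,dx=O(N^{-1/4}),\qquad\int\big(D^{\otimes2}-Q(\theta_x)^{-1}\big)u\,dx=O(N^{-1/8}).
\end{equation}
By (\ref{E:grad}) and integration by parts,
\begin{equation}\label{E:parts}
N\int(\htheta-m)\,w\,dx=\int(Z-\Delta_d)\,\nabla w\,dx=O(N^{-1/4}).
\end{equation}
Now apply (\ref{E:wfm}).
\end{proof}

The same estimates show that an SMML estimator is a false oracle beyond order $1/N$, for smooth tests.

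\begin{corol}\label{C:oracle}
Assume (A1) and (A2), and fix a smooth function $g$ with compact support in $\Omega\times\mu(\Omega)$. Then every SMML estimator satisfies
$$\E\,g(\htheta(X),X)=\E\,g(\theta,X)+O(N^{-9/8}).$$
\end{corol}

\begin{proof}
Let $g_1(x)$ and $g_2(x)$ be the gradient and Hessian of $g(\cdot,x)$ at $\theta_x$. By Taylor's theorem and Lemmas \ref{L:laplace} and \ref{L:size}, the difference of the two expectations is
$$\int\Big(g_1\cdot(\htheta-m)+\frac1{2N}\tr\big[g_2\,(D^{\otimes2}-Q(\theta_x)^{-1})\big]\Big)\rho\,dx+O(N^{-3/2}).$$
The two terms are bounded by (\ref{E:parts}) and (\ref{E:weak}), respectively.
\end{proof}

\begin{remark}
No estimator of the form $\theta_x+O(1/N)$ has this property, as one sees by taking $g$ to be $\|\theta-\theta_x\|^2$ times a cut-off function. In particular, the Wallace--Freeman estimator does not have it.
\end{remark}

\section{Normal data with an arbitrary prior}
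\label{S:normal}

In this section $X=\theta+G$, where $G\sim N_d(0,I)$ is independent of $\theta$, and $\pi$ is \emph{any} probability measure on $\R^d$. We take $N=1$, since other sample sizes only rescale the problem. The letter $C$ denotes absolute constants, $L=\log(d+1)$, and $\|Y\|_2=(\E Y^2)^{1/2}$. The only information about the prior that we need is the following lemma, which is proved in Appendix \ref{S:proofs}.

\begin{lemma}\label{L:L2}
For every prior an SMML code exists, and every SMML code has $\|Z\|_2\le CL$.
\end{lemma}

Our second main theorem compares the SMML estimator with the posterior mean, both on average and on individual data sets. For scale, note that the Bayes risk $\E\|m-\theta\|^2$ can take any value in $[0,d)$.

\begin{theorem}\label{T:normal}
For every $d$ and every prior, every SMML estimator of the mean of $N_d(\theta,I)$ satisfies
\begin{equation}\label{E:matrix}
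\big\|\,\E(\htheta-\theta)^{\otimes2}-2\,\E(m-\theta)^{\otimes2}\big\|\le CL.
\end{equation}
In particular,
\begin{equation}\label{E:trace}
\big|\,\E\|\htheta-\theta\|^2-2\,\E\|m-\theta\|^2\big|\le C\sqrt d\,L.
\end{equation}
Moreover,
\begin{equation}\label{E:path}
\E\,\big|\,\|\htheta-\theta\|^2-2\|m-\theta\|^2\big|\le Cd^{3/4}\sqrt L.
\end{equation}
\end{theorem}

\begin{proof}
Put $a=X-m(X)=\E[G|X]$ and $\hat a=X-\htheta(X)$, so that $\hat a-a=\nabla Z(X)$ by (\ref{E:grad}). Let $A\ne0$ be a symmetric matrix and write $\langle u,u'\rangle=u\cdot Au'$. Since $\htheta-\theta=G-\hat a$ and $m-\theta=G-a$,
\begin{multline}\label{E:identity}
\langle\htheta-\theta,\htheta-\theta\rangle-2\langle m-\theta,m-\theta\rangle\\
=\big(\langle\hat a,\hat a\rangle-\langle G,G\rangle\big)-2\langle\nabla Z,G\rangle+2\langle a,G-a\rangle.
\end{multline}

{\em Claim 1: $\E|\langle\hat a,\hat a\rangle-\langle G,G\rangle|\le C\|A\|L$.} For any function $F\ge0$,
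$$\E\big[F(\hat a)e^{-Z}\big]=\sum_iq_i\int_{U_i}F(x-\htheta_i)\,\gamma(x-\htheta_i)\,dx\le\E F(G).$$
Diagonalizing $A$ shows that $\E\exp\big(s(\langle G,G\rangle-\tr A)\big)\le\exp(2s^2\|A\|^2)$ when $|s|\|A\|\le1/4$. So $Y=|\langle\hat a,\hat a\rangle-\tr A|/(4\|A\|)$ satisfies $\E e^{Y-Z}\le3$, and Jensen's inequality gives $\E Y\le\E Z+\log3\le CL$. The claim follows because $\|\langle G,G\rangle-\tr A\|_2=\sqrt2\|A\|$.

Taking $A=I$ shows that $\E\|\hat a\|^2\le Cd$, so both $Z$ and $\nabla Z$ are square integrable. Gaussian integration by parts, with $\theta$ held fixed, now gives
$$\big|\E\langle\nabla Z,G\rangle\big|=\big|\E\big[Z\,(\langle G,G\rangle-\tr A)\big]\big|\le\sqrt2\,\|A\|\,\|Z\|_2.$$
The last term of (\ref{E:identity}) has mean $0$. So the left-hand side has mean at most $C\|A\|L$ in absolute value, for every $A$. This proves (\ref{E:matrix}) and (\ref{E:trace}).

For (\ref{E:path}) we take $A=I$ and vary the size of the noise. If $|t-1|\le1/(4\sqrt d)$, then the likelihood ratio of $tG$ to $G$ has second moment $(1-(t^2-1)^2)^{-d/2}\le1+Cd(t-1)^2$. By the Cauchy--Schwarz inequality, any square integrable $\Psi$ then satisfies
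\begin{equation}\label{E:scale}
|\E\Psi(\theta,tG)-\E\Psi(\theta,G)|\le C\sqrt d\,|t-1|\,\|\Psi(\theta,G)\|_2.
\end{equation}
Consider the random convex function $F(t)=\phi(\theta+tG)-t\,\theta\cdot G$. We have $F'(t)=\Psi(\theta,tG)/t$ with $\Psi(\theta,g)=g\cdot(m(\theta+g)-\theta)$. Also $\|\Psi(\theta,G)\|_2=\|G\cdot(G-a)\|_2\le Cd$, because $\E\|a\|^4\le\E\|G\|^4$. So for $0<h\le1/(4\sqrt d)$,
\begin{equation}\label{E:Fprime}
\E\big[F'(1+h)-F'(1-h)\big]\le Chd^{3/2}.
\end{equation}

{\em Claim 2: $\E|a\cdot(G-a)|\le Cd^{3/4}$.} The matrix $\Gamma=\Hess\phi(X)$ is the covariance of $G$ given $X$, and $F''(1)=G\cdot\Gamma G$. By Jensen's inequality, and then Fatou's lemma applied to (\ref{E:Fprime}) as $h\to0$,
$$\E\big(a\cdot(G-a)\big)^2=\E[a\cdot\Gamma a]\le\E[G\cdot\Gamma G]\le Cd^{3/2}.$$

{\em Claim 3: $\E|\nabla Z\cdot G|\le Cd^{3/4}\sqrt L$.} We use a standard device from the theory of spin glasses \cite{panchenko}. The function $F(t)-Z(\theta+tG)=\lambda(\theta+tG)-t\,\theta\cdot G$ is also convex, so its derivative at $1$ lies between its left and right difference quotients. Hence
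$$|\nabla Z(X)\cdot G|\le F'(1+h)-F'(1-h)+\frac1h\sum_{t\in\{1-h,\,1,\,1+h\}}|Z(\theta+tG)|.$$
By (\ref{E:scale}), (\ref{E:Fprime}) and Lemma \ref{L:L2}, the right-hand side has mean at most $C(hd^{3/2}+L/h)$. Take $h=\frac14d^{-3/4}\sqrt L$, which is allowed because $L\le\sqrt d$.

Substituting the three claims into (\ref{E:identity}) proves (\ref{E:path}).
\end{proof}

The factor $\sqrt d$ in (\ref{E:trace}) cannot be reduced, and the efficiency need not be one half when the Bayes risk is of order $\sqrt d$. This is shown by the next lemma, which is also proved in the appendix.

\begin{lemma}\label{L:sharp}
For the prior $N_d(0,d^{-1/2}I)$ and any SMML estimator, both $\E\|\htheta-\theta\|^2$ and $\E\|m-\theta\|^2$ equal $(1+o(1))\sqrt d$ as $d\to\infty$.
\end{lemma}

A draw $\theta'$ from the posterior, independent of $\theta$ given $X$, has exactly twice the quadratic Bayes risk. We finally show that the SMML estimate matches $\theta'$ under every bounded Lipschitz coordinatewise loss, so that it is a false oracle in this sense too. From here to the end of the section, the subscript $j$ denotes a coordinate.

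\begin{theorem}\label{T:oracle}
Let $g:\R^3\to\R$ be bounded and Lipschitz. Then, uniformly over all priors and all SMML estimators of the mean of $N_d(\theta,I)$,
$$\frac1d\sum_{j=1}^d\Big(\E\,g(\htheta_j,\theta_j,X_j)-\E\,g(\theta'_j,\theta_j,X_j)\Big)\to0\qquad\mbox{as }d\to\infty.$$
\end{theorem}

\begin{proof}
Write $\approx$ when the averages over $j$ of two expressions differ by $o(1)$, uniformly in the prior and the estimator. The variables $X_j-\htheta_j$ and $X_j-\theta_j'$ have bounded second moments on average over $j$. By piecewise linear interpolation in these variables, it therefore suffices to treat $g(s,t,x)=u(x-s)w(t,x)$, where $u$ and $w$ are Lipschitz and bounded by $1$.

Put $V_j=\E[w(\theta_j,X_j)|X]$. The two expectations in the statement are $\E[u(X_j-\vartheta_j)V_j]$ with $\vartheta=\htheta$ and $\vartheta=\theta$, respectively. Let $Y=X+\sqrt\epsilon\,G'$, where $\epsilon=d^{-3/4}$ and $G'$ is an independent standard normal vector, and put $W_j(Y)=\E[w(\theta_j,Y_j)|Y]$.

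{\em Claim 1: $\E[u(X_j-\vartheta_j)V_j]\approx\E[u(Y_j-\vartheta_j)W_j]$ for both choices of $\vartheta$.} By (\ref{E:scale}), the laws of $(\theta,X)$ and $(\theta,Y)$ differ by $O(d^{-1/4})$ in total variation. So the minimal mean squared errors $\E(w(\theta_j,X_j)-V_j)^2$ and $\E(w(\theta_j,Y_j)-W_j)^2$ differ by $o(1)$. Also $\|Y_j-X_j\|_2=o(1)$, and $V_j$ is the conditional mean of $w(\theta_j,X_j)$ given $(X,Y)$. Hence
$$\E(V_j-W_j)^2=\E(w(\theta_j,X_j)-W_j)^2-\E(w(\theta_j,X_j)-V_j)^2=o(1),$$
which proves the claim.

{\em Claim 2: Given $\vartheta$ and the other coordinates $Y_{-j}$, the law of $Y_j-\vartheta_j$ is within $o(1)$ of $N(0,1)$ in total variation, in expectation and on average over $j$.} For $\vartheta=\theta$ this law is $N(0,1+\epsilon)$. For $\vartheta=\htheta$, condition on a region $U$. The law of $X$ given $U$ has relative entropy $\delta_U=\E[Z|X\in U]$ with respect to $N_d(\htheta,I)$. Let $p$ and $p_0$ be the PDFs of $Y$ under these two laws of $X$, and let $b(y)$ and $b_0(y)$ be the corresponding means of $X$ given $Y=y$. Differentiating the convolutions gives $\nabla\log(p/p_0)=(b-b_0)/\epsilon$.

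Under the second law, $X$ given $Y$ is normal with covariance at most $\epsilon I$. So the relative entropy between the two conditional laws of $X$ is at least $\|b-b_0\|^2/(2\epsilon)$, and the chain rule gives
$$\int\|\nabla\log(p/p_0)\|^2\,p\le2\delta_U/\epsilon.$$
The Gaussian logarithmic Sobolev inequality \cite{gross} bounds relative entropy with respect to a normal law of variance $\sigma^2$ by $\sigma^2/2$ times the relative Fisher information. Apply it to $Y_j$ given $Y_{-j}$, with $\sigma^2=1+\epsilon\le2$. The resulting relative entropies, averaged over $j$ and $U$, are at most $2\E Z/(\epsilon d)=O(Ld^{-1/4})$. Pinsker's inequality proves the claim.

Let $\gamma_1$ be the $N(0,1)$ density. By Claim 2, for each fixed $s\in\R$,
\begin{align*}
\E[u(Y_j-\vartheta_j)W_j]&\approx\E\int u(t)\gamma_1(t)\,W_j(Y_{-j},\vartheta_j+t)\,dt,\\
\E\,W_j(Y_{-j},Y_j+s)&\approx\E\int\gamma_1(t-s)\,W_j(Y_{-j},\vartheta_j+t)\,dt.
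\end{align*}
The Fourier transform of $\gamma_1$ has no zeros, so by Wiener's Tauberian theorem its translates span a dense subspace of $L^1(\R)$. Given $\eta>0$, choose a finite sum $\sum_lc_l\gamma_1(\cdot-s_l)$ within $\eta$ of $u\gamma_1$ in $L^1$. On average over $j$, $\E[u(Y_j-\vartheta_j)W_j]$ is then within $\eta+o(1)$ of $\sum_lc_l\,\E W_j(Y_{-j},Y_j+s_l)$. The last expression does not depend on the choice of $\vartheta$, so Claim 1 finishes the proof.
\end{proof}

\section{Summary}
\label{S:summary}

We determined the efficiency of SMML estimators without determining their partitions. In large samples, under (A1) and (A2), optimality under local replacements and linear deformations forces the rounding error to have, on average, the same covariance as the sampling error. The locally averaged risk is therefore twice the Cram\'er--Rao bound. Optimality also makes local averages of the excess length constant, and the gradient identity (\ref{E:grad}) then identifies the Wallace--Freeman estimator as the local average of the SMML estimator. For a normal mean, the same identity gives twice the Bayes risk for every prior, up to an error of order $\sqrt d\log d$. We do not claim that the rates in Sections \ref{S:deform}--\ref{S:wf} or in (\ref{E:path}) are optimal, and the results for arbitrary priors are proved only for the normal family.

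\appendix
\section{Proofs of technical lemmas}
\label{S:proofs}

\begin{proof}[Proof of Lemma \ref{L:laplace}]
Since $f_N(x|\theta)=f_N(x|\theta_x)e^{-NK(x,\theta)}$, it suffices to prove (\ref{E:saddle}) for $\theta=\theta_x$. Let $\chi$ be the characteristic function of one centred observation with this parameter. By (A1) and Plancherel's theorem, $\int|\chi|^{2k}$ is bounded for $x\in\cK$. So for $N\ge2k$ the PDF has a continuous version, and
$$f_N(x|\theta_x)=\gamma(0)^2N^{d/2}\int\chi(t/\sqrt N)^N\,dt.$$
The PDFs $f_k(\cdot|\theta_x)$, $x\in\cK$, form a compact subset of $L^1$. Hence $|\chi|$ is uniformly bounded away from $1$ outside any neighbourhood of $0$, and the range $\|t\|>\delta\sqrt N$ contributes an exponentially small amount. For small $\delta$ and $\|t\|\le\delta\sqrt N$, the integrand is
$$e^{-t\cdot Qt/2}\big(1-\tfrac{\mathrm i}6N^{-1/2}\psi'''[t,t,t]\big)+O(N^{-1})e^{-c\|t\|^2}.$$
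The odd term integrates to $0$, which gives (\ref{E:saddle}).

In integrals of polynomials against $e^{-NK(x,\theta)}\pi(d\theta)$, the range $\|\theta-\theta_x\|>\delta$ is exponentially negligible by (\ref{E:K}). On the remaining range put $\theta=\theta_x+t/\sqrt N$. By (A2),
$$\frac{\pi(\theta)}{\pi(\theta_x)}e^{-NK(x,\theta)}=e^{-t\cdot Qt/2}\Big(1+N^{-1/2}\big(t\cdot\nabla\log\pi-\tfrac16\psi'''[t,t,t]\big)\Big)+O(N^{-1})e^{-c\|t\|^2}.$$
Integrating gives $\int e^{-NK}d\pi=\gamma(0)^{-1}v(x)(1+O(N^{-1}))$, and hence (\ref{E:r}) and (\ref{E:excess}). Integrating against $t$, $t^{\otimes2}$ and $\|t\|^3$ gives the posterior moments. For (\ref{E:mean}) we use $\E\big[t\,\psi'''[t,t,t]\big]=3Q^{-1}\nabla\log\det Q$ when $t\sim N_d(0,Q^{-1})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:size}]
Let $\cK'$ be a compact neighbourhood of $\cK$ in $\mu(\Omega)$ and write $\mu_i=\mu(\htheta_i)$.

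{\em Claim 1: If $\mu_i\in\cK'$ then $q_i=O(N^{-d/2})$.} Let $u$ be one of the $2d$ signed coordinate vectors. Apply (\ref{E:compete}), with $t=\log(4d)$, to the code with the single assertion $\htheta_i+u/\sqrt N$ and weight $q_i$. On $U_i$ we have $Z-Z'=\sqrt N\,u\cdot(x-\mu_i)+O(1)$. So, for a constant $c_1$, the part of $U_i$ where $\sqrt N\,u\cdot(x-\mu_i)\ge c_1$ has probability at most $q_i/(4d)$. A cube of side $2c_1N^{-1/2}$ about $\mu_i$ therefore has probability at least $q_i/2$, and $r$ is bounded there by (\ref{E:r}).

{\em Claim 2: If $x\in U_i$ is within $N^{-1/2}$ of $\cK$ and $Z(x)\le O(1)$, then $\log(N^{d/2}q_i)=O(1)$ and $\htheta_i-\theta_x=O(N^{-1/2})$.} By (\ref{E:excess}),
$$0\le NK(x,\htheta_i)\le\log(N^{d/2}q_i)+O(1).$$
Since $q_i\le1$, (\ref{E:K}) shows that $\htheta_i-\theta_x=o(1)$, so $\mu_i\in\cK'$. Claim 1 then bounds the right-hand side by a constant, and (\ref{E:K}) gives the claim.

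Now let $x_0\in\cK$. Apply (\ref{E:compete}), with $t=0$, to the code with the single assertion $\theta_{x_0}$ and weight $N^{-d/2}$. On the ball of radius $N^{-1/2}$ about $x_0$, the excess $Z'$ is bounded and $r$ is bounded below. So this ball contains a point $x_1$ with $Z(x_1)\le O(1)$. By Claim 2 and (\ref{E:excess}), the assertion used at $x_1$ has bounded excess at $x_0$, so $Z(x_0)\le O(1)$. Claim 2 at $x_0$ now shows that $D(x_0)$ and $Z(x_0)$ are $O(1)$.

The same argument with $\cK'$ in place of $\cK$ shows that $U_i\cap\cK'$ lies within $O(N^{-1/2})$ of $\mu_i$. A region is convex, so if it meets $\cK$ then it cannot leave $\cK'$, and its diameter is $O(N^{-1/2})$.
\end{proof}

The next proof compares the SMML code with the Poisson code of Li and El Gamal \cite{li}. Adapting the weights to the information density follows an idea of Sriramu and Wagner \cite{sw}, and the variance bound is as in \cite{pv}.

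\begin{proof}[Proof of Lemma \ref{L:L2}]
Let $\imath(x,\theta)=\log(\gamma(x-\theta)/r(x))$, whose gradient in $x$ is $\theta-m(x)$, and let $c(\theta)=\E_\theta\,\imath(X,\theta)$. The Gaussian Poincar\'e inequality $\mathrm{Var}\,F(G)\le\E\|\nabla F(G)\|^2$ shows that $c$ is finite $\pi$-almost everywhere and that
$$\E\big(\imath(X,\theta)-c(\theta)\big)^2\le\E\|G-\E[G|X]\|^2\le d.$$

Let $(\vartheta_l,T_l)$ be a Poisson process on $\R^d\times(0,\infty)$, independent of $X$, with intensity $\pi(d\vartheta)\,dt$. Give the assertion $\vartheta_l$ the weight
$$q_l'=\frac1{2T_l\,(1+|\log T_l-c(\vartheta_l)|)^2}.$$
Then $\E|q'|=1$, so this is almost surely a code. For fixed $x$, the points $(\vartheta_l,T_le^{-\imath(x,\vartheta_l)})$ form a Poisson process with intensity $\pi(d\vartheta|x)\,dt$. The point $(\theta',\tau)$ with the least second coordinate therefore consists of a posterior draw and an independent standard exponential variable. Using this assertion shows that
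$$Z'(x)\le\log(2\tau)+2\log\big(1+|\log\tau+\imath(x,\theta')-c(\theta')|\big).$$
The pair $(X,\theta')$ has the same law as $(X,\theta)$. Also $\log(1+y)\le\log(1+b)+y/(1+b)$ for $y,b\ge0$. Taking $b=\sqrt d$ gives $\|Z'_+\|_2\le CL$, where the expectation includes the random code. In particular some code has $\E Z'<\infty$, so an SMML code exists.

Averaging (\ref{E:compete}) over the random code and integrating over $t\ge0$ gives $\E(Z-Z')_+^2\le2$, so $\|Z_+\|_2\le CL$. Finally, $\E Z_-^2\le2\E e^{-Z}\le2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:sharp}]
Put $s=d^{-1/2}$ and $\alpha=s/(1+s)\le1/2$. Then $\phi(x)=\alpha\|x\|^2/2$ plus a constant, and the Bayes risk is $\alpha d=(1+o(1))\sqrt d$. Since $\E\|\theta\|^2=\sqrt d$, it suffices to show that $\E\|\htheta\|^2=o(\sqrt d)$.

Let $\delta_i=\E[Z|X\in U_i]\ge0$ be the relative entropy of the law of $X$ given $U_i$ with respect to $N_d(\htheta_i,I)$. Comparison with the single assertion $0$ gives
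$$\sum_iq_i\delta_i\le\tfrac d2\big(s-\log(1+s)\big)\le\tfrac14.$$

Suppose $\htheta_i\neq0$ and put $b=(1-\alpha)\|\htheta_i\|$. As a function of the component $t$ of $G$ along $\htheta_i$, the variable $(\phi-\lambda_i)(\htheta_i+G)$ is $\alpha t^2/2-bt$ plus a constant. Its slope is at most $-b/2$ for $t\le b/2$, and $\Prob(t>b/2)\le1/b$. So it falls in any unit interval with probability at most $2/b\le4/\|\htheta_i\|$. On $U_i$ we have $r/q_i=e^Z\gamma(\cdot-\htheta_i)$, so summing over unit intervals gives $\Prob(Z\le y\,|\,X\in U_i)\le7e^y/\|\htheta_i\|$ for all $y$. Hence $\delta_i\ge\log(\|\htheta_i\|/7)-1$, and the event $B=\{\|\htheta\|\ge d^{1/8}\}$ has probability $p=O(1/\log d)$.

For $t\ge0$ we have $\log\E e^{t(d-\|G\|^2)}\le dt^2$, so the variational formula for relative entropy gives $\E[d-\|X-\htheta_i\|^2\,|\,X\in U_i]\le2\sqrt{d\delta_i}$. Each assertion is the mean of $X$ on its region \cite[Lemma 1]{dowty}. By the Cauchy--Schwarz inequality,
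$$\E\big[\|\htheta\|^2\mathbf 1_B\big]=\E\big[(\|X\|^2-d)\mathbf 1_B\big]+\E\big[(d-\|X-\htheta\|^2)\mathbf 1_B\big]=O(\sqrt{pd}).$$
Therefore $\E\|\htheta\|^2\le d^{1/4}+O(\sqrt{d/\log d})=o(\sqrt d)$.
\end{proof}

\end{document}
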